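# Unbounded Metastable Capacity in Finite Societies of Interacting Hopfield Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $K$ Hopfield networks of $N$ neurons that store the same $\alpha N$ random patterns and attract each other through their squared overlaps, as in the two-agent model of Zanin and Caticha. A state is called metastable if it is surrounded by an energy barrier proportional to $N$. For every $\eta,\alpha_0>0$ we find a $K$, independent of $N$ and of the load $\alpha\ge\alpha_0$, with the following property. If the coupling lies in a suitable window proportional to $\sqrt\alpha$, then with high probability every pattern has a metastable state in which one designated agent holds it with error at most $\eta$. No dreaming is needed. Almost every unstored configuration has such a state too, so the capacity is unbounded but not selective. The required $K$ is very large. We also prove complementary lower bounds. Above an absolute load, and for any dreaming times, accurate metastable retrieval is impossible for either member of an attracting pair, and for all members of a society at once.

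## 1. Introduction

An associative memory is usually judged by the number of patterns it can hold in long-lived states. When several memories interact, one may ask how large this number can become, and whether it still measures what was learned. We address both questions for networks that store the same patterns and see only their mutual overlaps.

For one Hopfield network [1], Amit, Gutfreund and Sompolinsky [2] predicted metastable retrieval up to the load $\alpha\approx0.138$. Newman [3] proved that extensive barriers surround the patterns at small load, and Loukianova [4] proved that a positive fraction of errors is unavoidable. Fachechi, Agliari and Barra [5] added a dreaming stage, which raises the replica-symmetric capacity to about $1.07$.

Zanin and Caticha [6] coupled two dreaming networks through their squared overlap. They found that the metastable capacity can grow with the coupling but levels off, and they noted that their calculation is hard to extend to more agents. Larger assemblies with other couplings have since been studied at the replica-symmetric level [7, 8, 9].

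We prove that, for accurate retrieval, a pair does have a finite ceiling, while a large finite society with the same interaction has none. The society protects one member by freezing the others in a glassy state adapted to the configuration being held.

The closest rigorous precedent is the existence of spin-glass states with a gap in their local fields [10, 11]. Here the couplings are Hebbian, and the whole configuration of one agent is prescribed in advance. Our proof borrows the planting argument and the factor of two between freezing and satisfiability from random graph colouring [12, 13]. It combines a second moment with concentration as Frieze did [14], and it uses the bilinear forms studied by Delsarte [15]. Parity checks were built into Hopfield networks by Chaudhuri and Fiete [16] through designed synapses. In our case they arise spontaneously from a uniform coupling.

## 2. Model of a society of neural networks

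### 2.1 Definition of the model

The patterns $\xi^1,\dots,\xi^p$ are independent and uniform in $\{\pm1\}^N$, with $p=\alpha N+O(1)$ and $\alpha$ fixed as $N\to\infty$. Put
$$W=\frac1N\sum_\mu\xi^\mu\xi^{\mu\top},\qquad W^0=W-\frac pN I,\qquad J_t=(1+t)W(I+tW)^{-1}.$$
Thus $J_t$ is the synaptic matrix after a dreaming time $t\ge0$, and $J_0=W$.

Agent $a\in\{1,\dots,K\}$ has state $\sigma^a\in\{\pm1\}^N$. These states are the rows of a matrix $S$. Its column $s_i\in\{\pm1\}^K$ is the state of *site* $i$. The energy is
$$H(S)=-\frac12\sum_a\sigma^{a\top}J_{t_a}\sigma^a-\epsilon N\sum_{a<b}h_{ab}^2,\qquad h_{ab}=\frac{\sigma^a\cdot\sigma^b}{N}.\tag{1}$$
For $K=2$ and $\epsilon\ge0$ this is the model of [6], with the attractive sign used in its replica calculation.

### 2.2 Order parameters and wells

The overlap of agent $a$ with a target $\tau\in\{\pm1\}^N$ is $m_a=\tau\cdot\sigma^a/N$, and its *error* is $\eta_a=(1-|m_a|)/2$. The distance between two states of the society is the number of sites where they differ.

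In place of the replica criterion of [6] we use Newman's barriers. The ball of radius $\lfloor\delta N\rfloor$ around $S$ is a *well of radius $\delta$ and depth $\Delta>0$* if
$$H(S')\ge H(S)+\Delta N\quad\text{for every $S'$ at distance exactly }\lfloor\delta N\rfloor\text{ from }S.$$

A state is *site-stable* if no change of the $K$ spins at one site lowers its energy. The lowest state of a well is not on its boundary, so every well contains a site-stable state.

Reversing all $K$ spins at one site preserves every $h_{ab}$. The interaction alone therefore cannot create a well, however strong it is.

### 2.3 Results and discussion

#### 2.3.1 One accurate agent in a large society

**Theorem 1.** *Let $\alpha_0>0$ and $0<\eta\le1/2$. There are $\delta\in(0,\eta]$ and*
$$K\le\exp\big(C(\alpha_0)\sqrt{\ln(1/\eta)}\big)$$
*with the following property. Let all $t_a=0$, and suppose that*
$$\alpha\ge\alpha_0,\qquad \delta^{-1/4}\le\epsilon/\sqrt\alpha\le\delta^{-1/2}.$$
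*Say that $\tau$ is held if there is a well of radius $\delta$ and depth $\delta\sqrt\alpha$ whose centre has $\sigma^1=\tau$. For some $c>0$ and all large $N$, with probability at least $1-e^{-cN}$:*

1. *every stored pattern is held;*
2. *all but a fraction $e^{-cN}$ of the $2^N$ configurations are held.*

*At temperature $T\le\sqrt\alpha/(2K)$, Glauber dynamics started at such a centre leaves the well within $j$ steps with probability at most $je^{-K\delta N}$.*

Throughout the well, agent 1 has overlap at least $1-2\eta$ with its target.

**Corollary.** *Take $K,\delta$ from Theorem 1 with $\alpha_0=1$. There is $\alpha_1$ such that statements 1 and 2 also hold for $\alpha\ge\alpha_1$ and any common dreaming time $t$, after multiplying the coupling and the depth by $\gamma_t=(1+t)/(1+t\alpha)^2$.*

The mechanism has two parts. Up to a constant, the interaction equals $-\frac{\epsilon}{2N}\sum_{i,j}(s_i\cdot s_j)^2$. This is a second Hebbian rule, whose neurons are the agents and whose memories are the site states. If the sites use the words of a suitable error-correcting code equally often, this rule confines each site to the code.

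The patterns then select a word at each site. The $N$ words can be chosen so that nearly every site strongly prefers its own, even though one letter of each word is prescribed.

#### 2.3.2 Pairs and unanimous societies

Let $G$ be a standard Gaussian, put $w=\min(\alpha,\sqrt\alpha)$, and define
$$\eta_*(\alpha)=\frac{w^2}{4(1+4\sqrt\alpha)^2}\;\mathbb P\big(-2w\le1+\sqrt\alpha\,G\le-w\big).$$

**Theorem 2.** *Measure errors against $\xi^1$. There are absolute constants $\alpha_2,\eta_0>0$ such that the following hold with probability tending to one. In (a) and (b), $K$ is arbitrary and the interaction in (1) may be replaced by any function of the $h_{ab}$.*

*(a) If all $t_a=0$ and $\alpha>0$, every site-stable state has $K^{-1}\sum_a\eta_a\ge\eta_*(\alpha)-o(1)$.*

*(b) If $\alpha\ge\alpha_2$, then for any dreaming times every site-stable state has $\max_a\eta_a>\eta_0$.*

*(c) If $\alpha\ge\alpha_2$ and $K=2$, then for any dreaming times and any $\epsilon\ge0$, every site-stable state of (1) has $\min(\eta_1,\eta_2)>\eta_0$.*

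As $\alpha\to0$ we have $\ln\eta_*(\alpha)\sim-1/(2\alpha)$. This is the error exponent predicted in [2] for a lone network. As $\alpha\to\infty$, $\eta_*(\alpha)$ tends to a constant larger than $0.002$. Part (a) extends the phenomenon found in [4] to every society without dreaming.

| Society | Who must be accurate | Capacity at small error |
|---|---|---|
| Two agents, any dreaming times, any $\epsilon\ge0$ | one agent | bounded |
| Any $K$, any dreaming times, any overlap interaction | all agents | bounded |
| Large fixed $K$, no dreaming, $\epsilon$ as in Theorem 1 | one agent | unbounded, not selective |

## 3. Conclusions

The saturation seen in [6] does not survive in large finite societies. A fixed number of untrained-by-dreaming Hopfield networks can hold any stored pattern in one member, at arbitrarily high load. Theorem 2 shows that this requires more than two agents, and that some of them must disagree with the pattern.

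The same society holds almost any unstored configuration for an exponentially long time, without a change of synapses. Metastability of an accurate agent is therefore not, by itself, evidence of learning.

We prove existence and persistence of these states. We do not claim that they dominate the Gibbs measure, or that dynamics finds them from a cue given to one agent. Our $K$ is astronomically large, and the smallest society with unbounded capacity remains unknown.

# Supplemental Material

In Sections A and B, $n$ is a large integer depending only on $\alpha_0$ and $\eta$. It is fixed before $N\to\infty$. The symbol $o_n(1)$ denotes a quantity that vanishes as $n\to\infty$, uniformly in $\alpha\ge\alpha_0$. The terms $o(N)$ and the constants $c>0$ may depend on $n$ and $\alpha$.

## A. Details of the construction

### A.1 The code

Let $\mathcal U$ be the set of $n\times n$ matrices over $\mathbb F_2$ of rank at most one. Put
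$$d=(2^n-1)^2,\qquad D=|\mathcal U|=d+1,\qquad M=2^{n^2},\qquad k=\ln M,\qquad\delta=M^{-1/1000}.$$

A *label* is any matrix $z\in\mathbb F_2^{n\times n}$. Define $c_z\in\{\pm1\}^{\mathcal U}$ by $c_z(u)=(-1)^{\langle z,u\rangle}$. The $2M$ vectors $\pm c_z$ are the *codewords*. Let $\phi_z\in\{\pm1\}^d$ be $c_z$ without the coordinate $c_z(0)=1$. For uniform $z$, the coordinates of $c_z$ are orthonormal.

We have $\phi_z\cdot\phi_{z'}=d\,\kappa(z+z')$, where $\kappa(z)=d^{-1}\sum_{u\ne0}c_z(u)$. The identity $\sum_{a,b}(-1)^{a^\top zb}=4^n2^{-\operatorname{rk}z}$ gives
$$-2^{2-n}\le\kappa(z)\le2^{-\operatorname{rk}z}.\tag{2}$$
At most $4^{nj}$ labels have rank at most $j$.

A nonzero matrix has at most $2^{n+1}$ representations $u+v$ with $u,v\in\mathcal U\setminus\{0\}$. Indeed, if it has rank two, the two factors of $u$ lie in its column and row spaces, leaving at most nine choices. If it has rank one, $u$ shares one of its two factors.

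### A.2 The agents

A *check* is a set $\{0,u,v,u+v\}$ of four distinct elements of $\mathcal U$. Let $\ell\le2^{n+1}d$ be the number of checks, and let $\ell_u$ of them contain $u$.

A sign vector $x$ has product $1$ on every check exactly when it is a codeword. This is because the checks say that $x(0)x(ab^\top)$ is multiplicative in $a$ and in $b$.

Let $O=I_4-\frac12\mathbf 1\mathbf 1^\top$, an orthogonal matrix. For $x\in\{\pm1\}^4$ with product $1$, we have $Ox=\pm x$. For product $-1$, the entries of $Ox$ lie in $\{0,\pm2\}$.

Put $L=\ell+1$. Form a matrix $F$ with $D$ columns and the following rows:

- for each check, the four rows of $O$, placed on the coordinates of that check;
- for each $u\in\mathcal U$, exactly $L-\ell_u$ copies of the unit vector $e_u^\top$.

The rows are the agents, and agent 1 is $e_0^\top$. Their number is $K=LD$, so $d\le K\le2^{6n}$. In particular $K$, $d$ and $k$ are all $\delta^{-o_n(1)}$. Let $V$ be the range of $F$.

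**Lemma 1.** *We have $F^\top F=LI$. For every codeword $y$, $Fy\in\{\pm1\}^K$. Every other $s\in\{\pm1\}^K$ has $\operatorname{dist}(s,V)^2\ge1/2$.*

*Proof.* The first two claims follow from the properties of $O$. Given $s$, read $x(u)$ from the first copy of $e_u^\top$. If $s=Fx$, then $x$ satisfies every check and is a codeword. Otherwise some row $f$ has $s_f-f\cdot x\ne0$, and this number is an integer. As a function of $s$, it is a linear form of norm $\sqrt2$ that vanishes on $V$. ∎

### A.3 An information inequality

**Lemma 2.** *Let $n$ be large. Let $\pi$ be any joint law of two uniform labels, with mutual information $\mathcal I$, and put $r=d^{-1}\|\mathbb E_\pi\phi_z\phi_{z'}^\top\|_F^2$. Then*
$$\frac r{1+r}\le0.58\,\frac{\mathcal I}k.$$

*Proof.* Expectations below use independent uniform labels. Let $\rho$ be the density of $\pi$, so $\mathcal I=\mathbb E(\rho\ln\rho-\rho+1)$.

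Split $\rho-1=g_1+g_2+g_3$ according to the three cases $\rho\le3$, $3<\rho\le M^{0.9}$ and $\rho>M^{0.9}$. On these ranges $\rho\ln\rho-\rho+1$ is at least $(\rho-1)^2/4$, $(\rho-1)/2$ and $(\rho-1)(0.9k-1)$, respectively. Hence
$$\mathbb Eg_1^2\le4\mathcal I,\qquad\mathbb Eg_2\le2\mathcal I,\qquad q:=\mathbb Eg_3\le\frac{\mathcal I}{0.9k-1}.$$
Put $R_j=\mathbb E[g_j\phi_z\phi_{z'}^\top]$. Since $\mathbb E\phi_z=0$, these three matrices sum to $\mathbb E_\pi\phi_z\phi_{z'}^\top$.

Bessel's inequality gives $\|R_1\|_F^2\le4\mathcal I$.

Bessel's inequality in $z$ alone gives
$$d^{-1}\|R_2\|_F^2\le\mathbb E\big[g_2(z,z')g_2(z,z'')\kappa(z'+z'')\big].$$
Fix $z,z'$ and average over $z''$. By (2), ranks of $z'+z''$ above $n/25$ contribute at most $2^{-n/25}$, because $\mathbb E_{z''}g_2\le1$. There are at most $M^{0.08}$ other labels, and they contribute at most $M^{-0.02}$. Thus $d^{-1}\|R_2\|_F^2\le2^{2-n/25}\mathcal I$.

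By Cauchy–Schwarz, $\|R_3\|_F^2\le\|\Sigma\|_F\|\Sigma'\|_F$, where $\Sigma=\mathbb E[g_3\phi_z\phi_z^\top]$ and $\Sigma'=\mathbb E[g_3\phi_{z'}\phi_{z'}^\top]$. The function $a(z)=\mathbb E_{z'}g_3$ takes values in $[0,1]$ and has mean $q$. The entry $\Sigma_{uv}$ is its Fourier coefficient at $u+v$. Parseval's identity and the count of representations in A.1 give
$$\|\Sigma\|_F^2\le dq^2+2^{n+1}q,$$
and the same bound holds for $\Sigma'$.

With $\iota=\mathcal I/k$, the three estimates yield
$$\sqrt r\le1.12\,\iota+o_n(1)\sqrt\iota.$$
If $\iota\ge0.1$, use $r/(1+r)\le\sqrt r/2\le0.58\,\iota$. If $\iota<0.1$, squaring gives $r\le0.3\,\iota$. ∎

## B. Free energy, local fields and barriers

Until B.4 we assume that $M$ divides $N$. Let $\mathcal Z$ be the set of *balanced* labelings $\mathbf z=(z_1,\dots,z_N)$, those that use each label $N/M$ times. Put
$$x_i=c_{z_i},\qquad f_i=\sum_jW^0_{ij}x_j\in\mathbb R^D,\qquad\omega=\sqrt{2\alpha dk}.$$

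**Proposition 3.** *For large $n$, with probability at least $1-e^{-cN}$ there is a balanced labeling for which all but $2\delta^5N$ sites satisfy*
$$(x_i-y)\cdot f_i\ge0.099\,\omega\quad\text{for every codeword }y\ne x_i,\qquad|f_i|\le2.4\,\omega.$$

The proof occupies B.1–B.3.

### B.1 Exponential moments

**Lemma 4.** *Fix $m$ and $C$. Let $Q_{ij}=N^{-1}v_i^\top\Lambda v_j$, where $v_i\in\mathbb R^m$, $\Lambda$ is symmetric, and $|v_i|,\|\Lambda\|\le C$. If $\|Q\|\le1/2$ and $\xi$ is uniform in $\{\pm1\}^N$, then, uniformly over such $Q$,*
$$\ln\mathbb Ee^{\xi^\top Q\xi/2}=-\tfrac12\ln\det(I-Q)+o(1).$$

*Proof.* It suffices to consider sequences along which $\Lambda$ and $\Gamma=N^{-1}\sum_iv_iv_i^\top$ converge. Then $N^{-1/2}\sum_i\xi_iv_i$ converges in law to a Gaussian vector. The formula is exact for Gaussians, since $\det(I-Q)=\det(I-\Gamma\Lambda)$.

For uniform integrability, let $\Pi$ project onto the range of $Q$. Then $|\xi^\top Q\xi|\le|\Pi\xi|^2/2$. Gaussian linearization and $\cosh x\le e^{x^2/2}$ give $\mathbb Ee^{3|\Pi\xi|^2/8}\le2^m$. ∎

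Applied to $p$ independent patterns, the lemma has a total error $o(N)$.

### B.2 The free energy of the labelings

Let $\Xi$ and $\Phi$ have rows $x_i/\sqrt N$ and $\phi_{z_i}/\sqrt N$. Both have orthonormal columns, by balance. Put
$$P=\Phi\Phi^\top,\qquad\theta=1.3\sqrt{\frac{2k}{\alpha d}}=o_n(1),\qquad\lambda=\frac\theta{1+\theta},$$
$$U_{\mathbf z}=\sum_\mu\xi^{\mu\top}P\xi^\mu,\qquad Z=\sum_{\mathbf z\in\mathcal Z}e^{\lambda U_{\mathbf z}/2},\qquad\bar Z=|\mathcal Z|(1+\theta)^{pd/2}.$$

**Lemma 5.** *For large $n$ and each $\zeta>0$, there is $c>0$ such that $\mathbb P(Z\le\bar Ze^{-\zeta N})\le e^{-cN}$ for large $N$.*

*Proof.* Let $\mathcal E_{\mathbf z}=\{U_{\mathbf z}\ge(1+\theta)pd\}$, and define
$$\psi(x)=\ln(1+x)-\frac{(1+\theta)x}{1+x}.$$
By Lemma 4, $p^{-1}\ln\mathbb Ee^{sU_{\mathbf z}/2}\to-\frac d2\ln(1-s)$ for $|s|<1/2$. The Gärtner–Ellis theorem, used near $s=\lambda$, gives
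$$\mathbb P(\mathcal E_{\mathbf z})=e^{pd\,\psi(\theta)/2+o(N)}.$$

Take two balanced labelings with joint empirical law $\pi$, and let $r,\mathcal I$ be as in Lemma 2. The singular values $\nu_j\le1$ of $\Phi^\top\Phi'$ satisfy $\sum_j\nu_j^2=dr$. Apart from zeros, the eigenvalues of $P+P'$ are $1\pm\nu_j$.

Apply Chernoff's bound to $(U_{\mathbf z}+U_{\mathbf z'})/2$ with parameter $x/(1+x)$, where $0\le x\le\theta$. Lemma 4 gives
$$\ln\mathbb P(\mathcal E_{\mathbf z}\cap\mathcal E_{\mathbf z'})\le pd\,\psi(x)-\frac p2\sum_j\ln(1-x^2\nu_j^2)+o(N).$$
Since $\psi'(x)=(x-\theta)/(1+x)^2$, we have $\psi(x)\le\psi(\theta)+(\theta-x)^2/2$. Choose $x=\theta/(1+r)$ and use $\alpha d\theta^2/2=1.69k$. Then
$$\ln\frac{\mathbb P(\mathcal E_{\mathbf z}\cap\mathcal E_{\mathbf z'})}{\mathbb P(\mathcal E_{\mathbf z})\mathbb P(\mathcal E_{\mathbf z'})}\le N\frac{1.69k}{1-\theta^2}\,\frac r{1+r}+o(N)\le N\mathcal I+o(N),$$
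where the last step is Lemma 2.

There are polynomially many empirical laws $\pi$, and each accounts for a fraction $e^{-N\mathcal I+o(N)}$ of the pairs. The count $\mathcal N=\sum_{\mathbf z}\mathbf 1_{\mathcal E_{\mathbf z}}$ therefore satisfies $\mathbb E\mathcal N^2\le e^{o(N)}(\mathbb E\mathcal N)^2$. By Paley–Zygmund, with probability at least $e^{-o(N)}$,
$$Z\ge\tfrac12(\mathbb E\mathcal N)\,e^{\theta pd/2}=\bar Ze^{-o(N)}.\tag{3}$$

Let $X$ be the $p\times N$ pattern matrix. The Gibbs variational principle gives
$$\sqrt{\ln Z}=\max_q\Big(\frac\lambda2\sum_{\mathbf z}q_{\mathbf z}\|X\Phi_{\mathbf z}\|_F^2-\sum_{\mathbf z}q_{\mathbf z}\ln q_{\mathbf z}\Big)^{1/2},$$
where $q$ ranges over probability vectors on $\mathcal Z$. This is a convex, 1-Lipschitz function of $X$.

By Talagrand's inequality [17], such a function of independent signs deviates from its median by $s$ or more with probability at most $4e^{-s^2/16}$. Since $\ln\bar Z$ has order $N$, (3) forces the median to be at least $\sqrt{\ln\bar Z}-o(\sqrt N)$. A second use of the inequality proves the lemma. ∎

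### B.3 The local fields

Put $\bar f_i=\alpha\theta\,(0,\phi_{z_i})$, so that
$$c_z\cdot\bar f_i=1.3\,\omega\,\kappa(z+z_i).\tag{4}$$
We show that $f_i$ is close to $\bar f_i$ when tested on codewords.

Fix $\mathbf z$, a set $B$ of $\lceil\delta^5N\rceil$ sites, and codewords $y_i$ for $i\in B$. Let $\Psi$ have rows $y_i/\sqrt N$ on $B$ and zero rows elsewhere. With $Q=\frac12(\Psi\Xi^\top+\Xi\Psi^\top)$, we have
$$\sum_{i\in B}y_i\cdot f_i=\sum_\mu\big(\xi^{\mu\top}Q\xi^\mu-\operatorname{tr}Q\big),\qquad\sum_{i\in B}y_i\cdot\bar f_i=p\theta\operatorname{tr}(PQ)+O(1).$$

Write $b=D|B|/N$, which is $o_n(1)$ for large $N$. Then $\|\Psi\|_F^2=b$ and $\|\Xi^\top\Psi\|_F\le b$. Hence $\|Q\|_F^2\le(b+b^2)/2$.

Apply Lemma 4 to $\lambda P+2sQ$, with $0<s=o_n(1)$. Factor out $I-\lambda P$, whose inverse is $I+\theta P$, and use $-\ln(1-x)\le x+x^2/(2(1-|x|))$. This gives
$$\ln\mathbb E\exp\Big(\frac\lambda2U_{\mathbf z}+s\sum_{i\in B}y_i\cdot(f_i-\bar f_i)\Big)\le\frac{pd}2\ln(1+\theta)+(1+o_n(1))\frac{\alpha Ds^2}2|B|+o(N).$$
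For $v\in\{0.1,1.1\}$, choose $s=v\omega/(\alpha D)$. We obtain
$$\mathbb E\Big[e^{\lambda U_{\mathbf z}/2}\,\mathbf 1\{y_i\cdot(f_i-\bar f_i)>v\omega\ \ \forall i\in B\}\Big]\le(1+\theta)^{pd/2}e^{-(1-o_n(1))v^2k|B|+o(N)}.\tag{5}$$

Call $\pm c_z$ *near* at site $i$ if $\operatorname{rk}(z+z_i)\le10$. Consider two conditions on a site:

- $|y\cdot(f_i-\bar f_i)|\le0.1\,\omega$ for all near codewords $y$, of which there are at most $2\cdot4^{10n}$;
- $|y\cdot(f_i-\bar f_i)|\le1.1\,\omega$ for all $2M$ codewords $y$.

Both lists are closed under $y\mapsto-y$. Let $Z_{\rm bad}$ be the contribution to $Z$ from labelings in which one of the conditions fails at $\lceil\delta^5N\rceil$ or more sites.

There are at most $e^{(1+0.005k)|B|}$ choices of $B$. Summing (5) over $B$ and the $y_i$ gives, per site of $B$, the exponents $(0.005-0.01+o_n(1))k$ and $(1.005-1.21+o_n(1))k$. Both are negative. Thus $\mathbb EZ_{\rm bad}\le\bar Ze^{-c_1N}$ for some $c_1>0$.

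By Markov's inequality and Lemma 5, $Z_{\rm bad}<Z$ with probability at least $1-e^{-cN}$. Some labeling then satisfies both conditions at all but $2\delta^5N$ sites.

At these sites, (2) and (4) give
$$x_i\cdot f_i\ge1.2\,\omega,\qquad y\cdot f_i\le\begin{cases}0.75\,\omega,&y\ne x_i\text{ near},\\(1.1+1.3\cdot2^{-11})\,\omega,&y\text{ not near}.\end{cases}$$
Also $|f_i|^2=M^{-1}\sum_z(c_z\cdot f_i)^2\le(2.4\,\omega)^2$. This proves Proposition 3. ∎

### B.4 Proof of Theorem 1

We use a standard estimate, obtained from [18, Theorem 4.6.1] and a union bound. For fixed $x\in(0,1]$, with probability at least $1-e^{-cN}$,
$$\|W^0_{BB}\|\le C\sqrt{\alpha\,x\ln(e/x)}\quad\text{for all }|B|\le xN,\tag{6}$$
where $C$ depends only on $\alpha_0$. We need $x=\delta$ and $x=1$.

*Prescribing the target.* Fix $\tau$. Apply Proposition 3 to the patterns $(\tau_i\xi_i^\mu)_i$, which have the same law as the original ones. Now set $x_i=\tau_ic_{z_i}$ and again $f_i=\sum_jW^0_{ij}x_j$. The inequalities of the proposition continue to hold.

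If $\tau=\xi^\mu$, do this conditionally on $\xi^\mu$, using the other $p-1$ patterns. By balance, restoring $\xi^\mu$ adds $\tau_ie_0+O(1/N)$ to $f_i$. This changes each $y\cdot f_i$ by at most $2=o_n(1)\omega$.

If $M$ does not divide $N$, use the first $M\lfloor N/M\rfloor$ sites and give the others the label $0$. By (6), the resulting changes in the fields have total squared norm $O(1)$. They spoil only $O(1)$ further sites.

In every case, with probability at least $1-e^{-cN}$, all but $3\delta^5N$ sites are *good*, meaning that
$$(x_i-y)\cdot f_i\ge0.09\,\omega\quad\text{for all codewords }y\ne x_i,\qquad|f_i|\le3\omega.$$
Define the centre by $s_i=Fx_i$. Then $\sigma^1=\tau$. Balance gives $SS^\top=NL\,\Pi_V+O(1)$, where $\Pi_V$ projects onto $V$.

*The barrier.* Let $S'$ differ from $S$ exactly on a set $B$ of $\lfloor\delta N\rfloor$ sites. Up to a constant,
$$H(S)=-\tfrac12\operatorname{tr}(SW^0S^\top)-\tfrac\epsilon{2N}\|SS^\top\|_F^2.$$
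With $Y=S'-S$ and $E=S'S'^\top-SS^\top$, expansion gives
$$H(S')-H(S)=\sum_{i\in B}\Gamma_i-\tfrac12\operatorname{tr}(YW^0Y^\top)-\frac\epsilon{2N}\|E\|_F^2+O(1),$$
where
$$\Gamma_i=(s_i-s_i')\cdot Ff_i+\epsilon L\operatorname{dist}(s_i',V)^2.$$

The following bounds hold for large $n$, because $K,d,k$ are $\delta^{-o_n(1)}$.

- At a good site with $s_i'=Fy$ for a codeword $y$, we have $\Gamma_i=L(x_i-y)\cdot f_i\ge10\sqrt\alpha$.
- At any other good site of $B$, Lemma 1 gives $\Gamma_i\ge\epsilon L/2-6K\omega\ge10\sqrt\alpha$. Here we use $\epsilon\ge\sqrt\alpha\,\delta^{-1/4}$.
- Since $\sum_i|f_i|^2\le\|W^0\|^2ND$, the sites that are not good contribute at least $-2K\sqrt{3\delta^5D}\,\|W^0\|N\ge-\sqrt\alpha\,\delta^2N$.
- By (6), $\frac12|\operatorname{tr}(YW^0Y^\top)|\le2K|B|\,\|W^0_{BB}\|\le\sqrt\alpha\,\delta^{1/3}|B|$.
- Since $\|E\|_F\le2K|B|$ and $\epsilon\le\sqrt\alpha\,\delta^{-1/2}$, we have $\frac\epsilon{2N}\|E\|_F^2\le\sqrt\alpha\,\delta^{1/3}|B|$.

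Together these give
$$H(S')-H(S)\ge2\delta\sqrt\alpha\,N.\tag{7}$$

Each stored pattern, and each fixed $\tau$, is therefore held with probability at least $1-e^{-cN}$. A union bound gives statement 1 and Markov's inequality gives statement 2, with a smaller $c$.

Take the smallest sufficiently large $n$ with $n^2\ge1000\log_2(1/\eta)$. Then $\delta\le\eta$, and $K\le2^{6n}$ obeys the stated bound.

*The lifetime.* By reversibility, the probability of being at $S'$ at any given step is at most $e^{-(H(S')-H(S))/T}$. The boundary of the well has at most $(e/\delta)^{\delta N}2^{K\delta N}\le e^{K\delta N}$ states, and single-spin dynamics must visit it in order to leave. A union bound over these states and over $j$ steps finishes the proof. ∎

### B.5 Proof of the Corollary

Identify $p/N$ with $\alpha$, which changes energies only by $O(1)$. Then
$$J_t=\frac{(1+t)\alpha}{1+t\alpha}I+\gamma_t(W^0+R_t),\qquad R_t=-t(W^0)^2(I+tW)^{-1}.\tag{8}$$
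If $\|W^0\|\le C\sqrt\alpha\le\alpha/2$, then $\|R_t\|\le2C^2$ for every $t$. The term $R_t$ therefore changes differences of $H/\gamma_t$ by at most $2C^2KN$. For large $\alpha$ this is less than half of the barrier (7). ∎

## C. Zero temperature stability: proof of Theorem 2

Write $\xi=\xi^1$ and $b_i(\sigma)=\sigma_i(W^0\sigma)_i$. We use two facts.

First, $\|W^0\|\le1+2\sqrt\alpha+o(1)$ in probability, by [19].

Second, the empirical law of the $b_i(\xi)$ converges in probability to that of $1+\sqrt\alpha\,G$. To see this, note that $b_i(\xi)-(1-1/N)$ is $N^{-1/2}$ times a sum of $p-1$ independent centred terms, one per remaining pattern. Each term has variance $1-1/N$ and bounded fourth moment, and the terms for two different sites have covariance $1/N$. The bivariate central limit theorem and Chebyshev's inequality give the claim.

Since $b_i(-\sigma)=b_i(\sigma)$, we may orient each $\sigma$ towards $\xi$. Then
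$$|b_i(\sigma)-b_i(\xi)|\le2|b_i(\xi)|\,\mathbf 1\{\sigma_i\ne\xi_i\}+|(W^0(\sigma-\xi))_i|.\tag{9}$$

**(a)** Reversing all spins at site $i$ leaves the interaction unchanged. Site-stability therefore implies $\sum_ab_i(\sigma^a)\ge0$.

Sum this over $B=\{i:-2w\le b_i(\xi)\le-w\}$, and put $\bar\eta=K^{-1}\sum_a\eta_a$. By (9), Cauchy–Schwarz and concavity of the square root,
$$w|B|\le2\sqrt{\bar\eta N|B|}\,\big(2w+\|W^0\|\big).$$
The two facts now give $\bar\eta\ge\eta_*(\alpha)-o(1)$.

**(b)** Let $\alpha\ge360^2$. With probability tending to one, $\|W^0\|\le3\sqrt\alpha$. Then $\|R_t\|\le18$ in (8), and the off-diagonal part of $R_t$ has norm at most $36$. Put
$$u_i=\frac{b_i(\xi)}{\sqrt\alpha},\qquad u_i^a=\frac{\sigma_i^a\sum_{j\ne i}(J_{t_a})_{ij}\sigma_j^a}{\gamma_{t_a}\sqrt\alpha}.$$
From (8) and (9),
$$\frac1N\sum_i|u_i^a-u_i|\le12\sqrt{\eta_a}+\frac{36}{\sqrt\alpha},\qquad\frac1N\sum_i(u_i^a)^2\le10.\tag{10}$$

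Reversing all spins at a site now gives $\sum_a\gamma_{t_a}u_i^a\ge0$. Write $x_-=\max(-x,0)$. If every $\eta_a\le2\cdot10^{-4}$, then (10) implies $N^{-1}\sum_i(u_i)_-\le0.27$. But this average is at least $\mathbb E(G+\alpha^{-1/2})_--o(1)>0.3$. Hence
$$\max_a\eta_a>2\cdot10^{-4}.\tag{11}$$

**(c)** Choose $\eta_0\le10^{-4}$ and $\alpha_2\ge360^2$ so that
$$12\sqrt{\eta_0}+36/\sqrt{\alpha_2}<\tfrac12\,\mathbb E(G+401)_-.$$
Suppose that one agent, say the first, has error at most $\eta_0$. After reversing the second agent if necessary, $h_{12}\ge0$.

Stability under a flip of $\sigma_i^1$ alone gives
$$u_i^1+g\,\sigma_i^1\sigma_i^2\ge0,\qquad g=\frac{2\epsilon h_{12}}{\gamma_{t_1}\sqrt\alpha}\ge0.$$
If $g\le400$, then $u_i^1\ge-400$ at every site. By (10), $N^{-1}\sum_i(u_i+400)_-<\frac12\mathbb E(G+401)_-$. This contradicts the limiting law of the $u_i$, so $g>400$.

Every site where the two agents disagree therefore has $u_i^1>400$. By (10), such sites form a fraction below $10^{-4}$. Both errors are then at most $2\cdot10^{-4}$, which contradicts (11).

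The events used in this section do not depend on $K$, on the dreaming times or on the interaction. ∎
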